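\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\textbf{Illumination Numbers and the Oracle Complexity of the Convex Split Inverse Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Split Inverse Problem (SIP) asks for a solution of one problem whose image under a linear operator $A:X\to Y$ solves a second one. We study how many calls to black-box solvers of the two problems are needed to solve a normalized, consistent SIP to accuracy $\varepsilon$. Here $X$ and $Y$ are arbitrary finite-dimensional normed spaces, both solution sets are convex, and the solvers enlarge the distance from the initial guess to each solution by factors of at most $L_1$ and $L_2$. If $\dim Y\le\dim X+1$ and $\varepsilon$ is polynomially small in the dimensions, the deterministic complexity is the sum of the illumination numbers of the two unit balls at the radii $1/L_1$ and $1/L_2$. This holds up to a relative change of $\varepsilon$ in the radii and a factor polynomial in the dimensions and in $\log(L_1L_2/\varepsilon)$. The same result, with the classical Hadwiger--Boltyanski illumination numbers, holds for split fixed points of nonexpansive operators when the moduli of convexity satisfy a fixed power-type bound. For two $n$-dimensional Euclidean spaces and $L_1=L_2=L$, the deterministic and randomized complexities are both $L^{n-1}$, up to such a polynomial factor.
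\end{abstract}

\section{Introduction}

We ask what it costs to solve a \textit{Split Inverse Problem} (SIP) when each of its two constituent problems can already be solved. Let $X$ and $Y$ be real normed spaces of dimensions $n,m\ge1$, and let $A:X\to Y$ be linear. Two problems have closed and convex solution sets $C\subseteq X$ and $Q\subseteq Y$, and the task is to
\begin{equation}
\text{find } x^*\in C \text{ with } Ax^*\in Q. \label{eq:sip}
\end{equation}
We have no description of $C$ or $Q$. We can only call \textit{solvers} $U:X\to C$ and $T:Y\to Q$, which turn an initial guess into a solution and satisfy
\begin{equation}
\|Ux-z\|\le L_1\|x-z\|\ \ (z\in C),\qquad \|Ty-z\|\le L_2\|y-z\|\ \ (z\in Q) \label{eq:stable}
\end{equation}
for all $x\in X$ and $y\in Y$, with known constants $L_1,L_2\ge1$.

Censor, Gibali and Reich \cite{CGR} proposed the SIP as a general framework and asked which inverse problems can be treated within it. For their \textit{Split Variational Inequality Problem} (SVIP) they combined two nonexpansive operators on Hilbert spaces by the iteration $x^{k+1}=U(x^k+\gamma A^*(T-I)Ax^k)$. Its analysis uses both the inner product and the constants $L_1=L_2=1$. We allow any norms, any constants and any algorithm.

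The cost turns out to be governed by a quantity from discrete geometry. Let $I_X(r)$ be the least number of rays from the origin such that every unit vector of $X$ is at distance less than $r$ from one of them. Then $I_X(1)$ is the Hadwiger--Boltyanski \textit{illumination number} of the unit ball. Suppose that $\|A\|\le1$ and that (\ref{eq:sip}) has a solution of norm at most $1$. Throughout the paper,
\begin{equation}
\nu:=n+m,\quad L:=\max\{L_1,L_2\},\quad 0<\varepsilon\le\frac1{2\nu^3},\quad b:=\nu+\log_2\frac L\varepsilon. \label{eq:param}
\end{equation}
We prove that the least number $N$ of calls with which a deterministic algorithm can guarantee accuracy $\varepsilon$ satisfies
\begin{equation}
\frac{I_X(1/L_1)}{2n}-1\le N\le O(\log b)\Big[nI_X\Big(\frac{1-\varepsilon}{L_1}\Big)+mI_Y\Big(\frac{1-\varepsilon}{L_2}\Big)\Big]+b^{O(1)}. \label{eq:main}
\end{equation}
The corresponding lower bound for $Y$ holds when $m\le n+1$. All implied constants are absolute, so they do not depend on the norms.

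We also treat a second form of access, closer to that of \cite{CGR}, in which $U$ and $T$ are nonexpansive operators with fixed point sets $C$ and $Q$. If the norms have moduli of convexity of power type, then (\ref{eq:main}) holds with $L_1=L_2=1$ and an additional polynomial factor in the upper bound.

These results have three main consequences.
\begin{itemize}
\item In every normed space the cost is at least $L_1^{n-1}/(2n(n+1))-1$. Euclidean spaces attain this growth. For two $n$-dimensional Euclidean spaces, the cost is polynomial in $n$ and $\log(1/\varepsilon)$ exactly when $L=1+O(n^{-1}\log n)$. The same threshold applies to projections computed within a factor $L$.
\item For solvers with $L=1$ and $Y=\mathbb R$, the cost is polynomial in $\ell_1^n$. Up to polynomial factors, it is $2^n$ in $\ell_\infty^n$ and $e^{\Theta(\sqrt n)}$ in the trace norm.
\item There are norms, with a modulus of convexity bounded below independently of $n$, in which fixed points of nonexpansive operators can be approximated with polynomially many evaluations, while the split problem requires exponentially many.
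\end{itemize}

Section \ref{sec:model} describes the model and earlier work, and Section \ref{sec:prelim} collects preliminaries. The lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:alg} presents and analyzes the algorithm, and Section \ref{sec:ne} adapts it to nonexpansive operators. Section \ref{sec:app} contains the applications.

\section{Stable solvers as a model for split inverse problems}\label{sec:model}

We call a map $U:X\to C$ that satisfies (\ref{eq:stable}) an \textit{$L_1$-stable solver} for the closed and convex set $C$. It need not be continuous. We have $\Fix U=C$ and
\begin{equation}
\dist(x,C)\le\|x-Ux\|\le(L_1+1)\dist(x,C). \label{eq:res}
\end{equation}
Every $L_1$-Lipschitz retraction onto $C$ is $L_1$-stable. If an iterative method converges to a point of $C$ and is Fej\'er-monotone with respect to $C$, then the map from its starting point to its limit is $1$-stable. A nearest point map, in any norm, is $2$-stable.

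\begin{condition}\label{cond:cons}
We have $\|A\|\le1$, and there is $x^*\in\Fix U$ with $\|x^*\|\le1$ and $Ax^*\in\Fix T$.
\end{condition}

This condition is assumed for all instances. An \textit{$\varepsilon$-solution} is a point $x$ with
\[
\|x-Ux\|\le\varepsilon\quad\text{and}\quad\|Ax-TAx\|\le\varepsilon.
\]
An algorithm knows the norms, $A$, $L_1$, $L_2$ and $\varepsilon$. It evaluates $U$ and $T$ exactly, at adaptively chosen points. We count only these calls, in the worst case, and make no claim about running time. A randomized algorithm must succeed with probability at least $1/2$ on every instance.

The first SIP was the split feasibility problem of Censor and Elfving \cite{CE}. It was followed by split problems for fixed points \cite{CS,Moudafi}, variational inequalities \cite{CGR} and zeros of monotone operators \cite{BCGR}. Banach space versions such as \cite{SSL,ZTL} use metric or Bregman projections, or operators modeled on them. In these works an evaluation outside the solution set yields a separating half-space. A stable solver need not yield one, and neither need an operator that is nonexpansive in a non-Euclidean norm.

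For a single operator, non-Euclidean geometry is now much better understood. Fixed points of contractions can be approximated with polynomially many evaluations in $\ell_\infty^n$ \cite{CLY} and in every $\ell_p^n$ \cite{HLSW}. Polynomial running time was obtained for even $p$ in \cite{DFZ} and for every fixed $p<\infty$ in \cite{lp}. These methods find some fixed point, whereas the SIP requires one that meets a further constraint.

A solver also decides membership in $C$. Convex optimization with a membership oracle is tractable when a ball inside $C$ is given \cite{GLS,LSV,NY}. We are given no such ball, and solution sets often have empty interior. The illumination number measures the cost of finding a substitute for it.

\section{Preliminaries}\label{sec:prelim}

We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere of $X$, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. Every $d$-dimensional normed space $E$ has an \textit{Auerbach basis}, that is, a basis of unit vectors $e_1,\dots,e_d$ whose coordinate functionals $f_1,\dots,f_d$ have norm $1$. Since $\|z\|\le\sum_i|f_i(z)|$, the sphere $S_E$ is covered by the $2d$ caps
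\begin{equation}
S_f:=\{z\in S_E\mid f(z)\ge1/d\},\qquad f\in\{\pm f_1,\dots,\pm f_d\}. \label{eq:caps}
\end{equation}

\begin{definition}
A \textit{direction} is a nonzero vector. A direction $a$ \textit{$r$-illuminates} $u\in S_X$ if $\|u-ta\|<r$ for some $t>0$. The least number of directions that $r$-illuminate all of $S_X$ is denoted by $I_X(r)$.
\end{definition}

See \cite{BK} for the illumination number and its quantitative variants. By compactness, $I_X((1-\varepsilon)r)=I_X(r)$ whenever $\varepsilon$ is small enough in terms of $X$ and $r$. The first part of the next lemma is the usual comparison of covers with fractional covers; compare \cite{Lovasz}.

\begin{lemma}\label{lem:ill}
Let $r,\delta\in(0,1]$.

(i) There is a probability measure on $S_X$ under which the set $r$-illuminated by any one direction has measure at most $2n\ln(3/\delta)/I_X(r+\delta)$.

(ii) We have $I_X(r)\ge r^{1-n}/(n+1)$.
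\end{lemma}

\begin{proof}
(i) Take a $\delta$-net $\Pi\subseteq S_X$ with at most $(3/\delta)^n$ points. The minimax theorem for finite games gives a number $p\in(0,1]$ and two distributions. Under the first, on $\Pi$, each direction $r$-illuminates mass at most $p$. Under the second, on directions, each point of $\Pi$ is $r$-illuminated with probability at least $p$. With positive probability, $\lfloor p^{-1}\ln\#\Pi\rfloor+1$ independent directions $r$-illuminate all of $\Pi$. They then $(r+\delta)$-illuminate $S_X$. Hence $I_X(r+\delta)\le2n\ln(3/\delta)/p$.

(ii) If a set of unit vectors $a$ $r$-illuminates $S_X$, then the sets $[0,2a]+rB_X$ cover $B_X$. Let $\omega$ be the $(n-1)$-volume of the orthogonal projection of $B_X$ along $a$. The Steiner symmetral of $B_X$ along $a$ contains a double cone of volume $2|a|\omega/n$. Therefore
\[
\vol([0,2a]+rB_X)=r^n\vol B_X+2|a|\omega r^{n-1}\le(n+1)r^{n-1}\vol B_X. \qedhere
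\]
\end{proof}

We shall need to minimize a convex function when each answer is known only to lie between two consecutive members of an increasing family. No closeness of consecutive members is assumed. The proof adapts the pyramid construction of Nemirovski and Yudin \cite{NY}; see also \cite{AFHKR}. It uses the shallow cut estimate \cite[Section 3.3]{GLS}: for $\nu\ge2$ and $|e|=1$, the set $\{z\in\mathbb R^\nu\mid |z|\le1,\ \langle z,e\rangle\le1/(2\nu)\}$ lies in an ellipsoid whose volume is at most $\exp(-c/\nu)$ times that of the unit ball, where $c>0$ is absolute.

\begin{lemma}\label{lem:min}
Let $\nu\ge2$, $M,\Lambda\ge1$ and $0<\alpha\le1$. Put $W:=[-2M,2M]^\nu$ and
\begin{equation}
H:=2+\lceil128\nu^5\ln(3M\Lambda/\alpha)\rceil. \label{eq:H}
\end{equation}
Let $F_0\le\dots\le F_H$ be convex functions on $\mathbb R^\nu$. Suppose that $F_H$ is $\Lambda$-Lipschitz for $|\cdot|_\infty$, and that $F_H(t^*)\le\alpha/2$ for some $t^*$ with $|t^*|_\infty\le M$. Suppose that a query at $t\in W$ and level $k<H$ returns a number in $[F_k(t),F_{k+1}(t)]$. Then $O(\nu^3H\log(3\nu M\Lambda/\alpha))$ queries suffice to find $t\in W$ with $F_0(t)\le2\alpha$.
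\end{lemma}

\begin{proof}
We stop as soon as an answer is at most $2\alpha$. Until then we maintain an ellipsoid containing $G:=\{t\in W\mid F_H(t)\le\alpha\}$, starting with the ball circumscribed about $W$. Choose affine coordinates in which the current ellipsoid is the unit ball, and put
\[
r:=\frac1{4\nu},\qquad \theta:=\frac{r^3}{\nu^2}=\frac1{64\nu^5},\qquad \beta:=\frac{r^2}{\nu}.
\]
We show that $O(\nu H)$ queries either stop the method or yield a unit vector $e$ with
\begin{equation}
\langle z,e\rangle\le2r\quad\text{for all }z\in G. \label{eq:cut}
\end{equation}
This proves the lemma. Indeed, in the original coordinates $G$ contains a cube of side $\alpha/\Lambda$, so only $O(\nu^2\log(3\nu M\Lambda/\alpha))$ shallow cuts are possible.

All points to be queried have $|y|\le r$. If one of them lies outside $W$, a facet of $W$ gives (\ref{eq:cut}). Otherwise, call the answer minus $\alpha$ the \textit{value} of the query. As long as we have not stopped, all values lie in $(\alpha,3M\Lambda]$.

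Query $y^0:=0$ at level $0$. Suppose that $y^k$, with $|y^k|\le r$, has been queried at level $k$ and has value $v_k$. Write $y^k=|y^k|e$ with $|e|=1$, and let $e_1,\dots,e_{\nu-1}$ be an orthonormal basis of $e^\perp$. Query the points
\begin{equation}
y^k-\theta e\pm\beta e_i,\qquad i=1,\dots,\nu-1, \label{eq:base}
\end{equation}
at level $k+1$. Their squared norms are at most $(r-\theta)^2+\theta r\le r^2$. Let $y^{k+1}$ be one with the largest value $v_{k+1}$. If $v_{k+1}\ge(1+\theta)v_k$, continue from $y^{k+1}$. This can happen at most $H-2$ times, so all levels used are below $H$.

Suppose that $v_{k+1}<(1+\theta)v_k$. We claim that (\ref{eq:cut}) holds. Otherwise take $z\in G$ with $\langle z,e\rangle>2r$, and put $\sigma:=\theta/\langle z-y^k,e\rangle\in[\theta,\theta/r]$. Then
\[
w:=y^k-\sigma(z-y^k)=y^k-\theta e-\sigma z^\perp,
\]
where $z^\perp$ is the component of $z$ in $e^\perp$. Since $\sqrt\nu\,\sigma|z^\perp|\le\beta$, the point $w$ lies in the convex hull of the points (\ref{eq:base}). The convex function $F:=F_{k+1}-\alpha$ thus satisfies $F(w)\le v_{k+1}$, $F(z)\le0$ and $F(y^k)\ge v_k>0$. As $(1+\sigma)y^k=w+\sigma z$, we get $(1+\theta)v_k\le v_{k+1}$, a contradiction.
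\end{proof}

\section{Lower bounds for the split inverse problem}\label{sec:lower}

The hard instances have a segment as one of their solution sets. For a unit vector $z$ and a constant $L_*\ge1$, define
\begin{equation}
U_zx:=\psi_z(x)z,\qquad \psi_z(x):=\max\Big\{0,\ \max_{0\le t\le1}\big(t-L_*\|x-tz\|\big)\Big\}. \label{eq:needle}
\end{equation}
The function $\psi_z$ is a truncated McShane extension. It is $L_*$-Lipschitz, takes values in $[0,1]$, and satisfies $\psi_z(tz)=t$ for $t\in[0,1]$. So $U_z$ is an $L_*$-Lipschitz retraction onto $[0,z]$. If $\psi_z(x)>0$, then $\|z-x/t\|<1/L_*$ for some $t>0$. Hence
\begin{equation}
U_zx=0\quad\text{unless $x$ is a direction that $(1/L_*)$-illuminates }z. \label{eq:dark}
\end{equation}

\begin{lemma}\label{lem:lower}
Suppose that an algorithm finds an $\varepsilon$-solution with at most $N$ calls whenever $U$ and $T$ are $L_1$- and $L_2$-Lipschitz retractions onto closed and convex sets. Let either $E=X$ and $L_*=L_1$, or let $E$ be a nonzero subspace of $Y$ of dimension at most $n+1$ and $L_*=L_2$. Put $d:=\dim E$, and take directions in $X$ or in $Y$, respectively.

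(i) If the algorithm is deterministic, then $2d(N+1)$ directions suffice to $(1/L_*)$-illuminate $S_E$.

(ii) Let $\mu$ be a probability measure on $S_E$ under which each direction $(1/L_*)$-illuminates mass at most $p$. Then $N+1\ge1/(4dp)$, even if the algorithm is randomized.
\end{lemma}

\begin{proof}
Fix a cap $S_f$ from (\ref{eq:caps}). We construct an instance for each $z\in S_f$, with $A$ independent of $z$.

If $E=X$, choose $y_0\in S_Y$ and a functional $f'$ on $Y$ with $\|f'\|=f'(y_0)=1$. Put
\[
U:=U_z,\qquad Ax:=f(x)y_0,\qquad Ty:=\max\{1/n,f'(y)\}\,y_0.
\]
Then $T$ is a nonexpansive retraction onto a half-line, and Condition \ref{cond:cons} holds with $x^*=z$. A point $x$ with $Ux=0$ is not an $\varepsilon$-solution, because $\|x\|\le\varepsilon$ implies $\|Ax-TAx\|\ge1/n-\varepsilon>\varepsilon$.

If $E\subseteq Y$, let $f=\pm f_i$ and let $e=\pm e_i$ with the same sign. Let $U$ be the identity. Let $A$ send $d-1$ vectors of an Auerbach basis of $X$ to the vectors $e_j/d$, $j\ne i$, and the remaining ones to $0$. Then $\|A\|\le1$, the range of $A$ is $\ker f\subseteq E$, and each $y\in\ker f$ has a preimage of norm at most $d^2\|y\|$. Put
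\[
\beta:=\frac1{2d^3},\qquad y_0:=-\beta e,\qquad Ty:=y_0+d\beta\,U_z\Big(\frac{y-y_0}{d\beta}\Big).
\]
The fixed point $y_0+\beta z/f(z)$ of $T$ lies in $\ker f$ and has norm at most $2d\beta=d^{-2}$. So Condition \ref{cond:cons} holds. A point $x$ with $TAx=y_0$ is not an $\varepsilon$-solution, because $\|Ax-y_0\|\ge f(Ax-y_0)=\beta>\varepsilon$.

In either case, fix the random choices of the algorithm and run it with $U_z$ replaced by the zero map. If it has not stopped after $N$ calls, stop it with output $0$. Record the arguments at which $U_z$ would be evaluated, including the one needed to check the output. These are at most $N+1$ vectors, independent of $z$. If none of them $(1/L_*)$-illuminates $z$, then by (\ref{eq:dark}) the run on the instance for $z$ is the same, and it fails.

For a deterministic algorithm, each of the $2d$ caps is therefore $(1/L_*)$-illuminated by $N+1$ directions. This is (i). For (ii), choose a cap with $\mu(S_f)\ge1/(2d)$ and draw $z$ from $\mu$ conditioned on it. The probability of success is at most $2dp(N+1)$, and it must be at least $1/2$.
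\end{proof}

\begin{theorem}\label{th:lower}
Assume (\ref{eq:param}). Suppose that an algorithm finds an $\varepsilon$-solution with at most $N$ calls for all instances that satisfy Condition \ref{cond:cons} and in which $U$ and $T$ are $L_1$- and $L_2$-Lipschitz retractions onto closed and convex sets. Then
\[
N+1\ge\frac{I_X(1/L_1)}{2n}\quad\text{if it is deterministic,}
\]
and
\[
N+1\ge\frac{I_X((1+\varepsilon)/L_1)}{8n^2b}\quad\text{if it is randomized.}
\]
If $m\le n+1$, both bounds also hold with $(Y,m,L_2)$ in place of $(X,n,L_1)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:lower} with $E=X$ or $E=Y$. For the randomized bound, take the measure of Lemma \ref{lem:ill}(i) with $r=1/L_*$ and $\delta=\varepsilon/L_*$, and note that $\ln(3/\delta)\le b$.
\end{proof}

The randomized bound is trivial when $L_1=1$. In that case we shall use Lemma \ref{lem:lower}(ii) directly. By Lemma \ref{lem:ill}(ii), the deterministic bound gives $N+1\ge L_1^{n-1}/(2n(n+1))$ in every normed space.

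\section{An algorithm for solving the split inverse problem with stable solvers}\label{sec:alg}

The algorithm first explores each solution set separately. It then couples the two problems through Lemma \ref{lem:min}. We describe it for a slightly more general kind of access, which will also serve in Section \ref{sec:ne}. Put
\[
\eta_k:=(8L)^{-k},\qquad M:=(129L/\varepsilon^2)^\nu,\qquad D:=3ML,\qquad Z:=B_X\cap\Fix U.
\]

\begin{definition}\label{def:chain}
A \textit{chain} for $U$ consists of convex sets $K_0\supseteq K_1\supseteq\cdots$ in $X$ and maps $R_k:DB_X\to X$ such that, for every $k\ge0$:

(a) $K_k$ contains the closed ball of radius $\eta_k$ about each point of $Z$ and about each value of $R_k$;

(b) $\|R_kx-z\|\le L_1\|x-z\|+\eta_k$ for all $x\in DB_X$ and $z\in K_{k+1}$;

(c) $\|x-Ux\|\le2L\dist(x,K_{k+1})+\eta_k$ for all $x\in X$.

\noindent A chain $(K_k',R_k')$ for $T$ is defined in the same way, with $Y$ and $L_2$.
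\end{definition}

The algorithm evaluates the maps $R_k$; the sets $K_k$ appear only in its analysis. For $\|x\|\le D$, properties (b) and (a) give
\begin{equation}
x\in K_{k+1}\ \Longrightarrow\ \|x-R_kx\|\le\eta_k\ \Longrightarrow\ x\in K_k. \label{eq:test}
\end{equation}

\begin{lemma}\label{lem:solverchain}
If $U$ is an $L_1$-stable solver for $C$, then $K_k:=C+\eta_kB_X$ and $R_k:=U$ form a chain.
\end{lemma}

\begin{proof}
Property (a) is clear. Each point of $K_{k+1}$ is within $\eta_{k+1}$ of $C$, and $(L_1+1)\eta_{k+1}\le\eta_k$. So (b) follows from (\ref{eq:stable}), and (c) from (\ref{eq:res}).
\end{proof}

\subsection{Exploring one solution set}

Fix a set $\mathcal A$ of $I_X((1-\varepsilon)/L_1)$ unit vectors that $((1-\varepsilon)/L_1)$-illuminates $S_X$. The next algorithm builds parallelotopes $c_j+P_j$ of increasing dimension, where $P_j$ is symmetric about $0$. We write $V_j$ for the span of $P_j$.

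\begin{algorithm}\label{alg:explore}
The input is an integer $h\ge0$.

\textbf{Initialization:} Let $\ell$ be the least integer with $2^{-\ell}\le\varepsilon\eta_h/(2M)$. Let $k_*\ge h$ be the least integer with $\eta_{k_*}\le\varepsilon2^{-\ell}/4$, and put $k_j:=k_*+n-j$. Set $c_0:=R_{k_0}0$ and $P_0:=\{0\}$.

\textbf{Iterative step:} Given $c_j$ and $P_j$, stop if $j=n$. Otherwise, call a scale $s\in\{1,\frac12,\dots,2^{-\ell}\}$ \textit{successful} if, for some $a\in\mathcal A$, the vector
\begin{equation}
g:=R_{k_{j+1}}(c_j+sa)-c_j\quad\text{satisfies}\quad\dist(g,V_j)\ge\varepsilon s/4. \label{eq:probe}
\end{equation}
If $2^{-\ell}$ is unsuccessful, stop. Otherwise use bisection on the exponent to find a successful scale $s$ such that $s=1$ or $2s$ is unsuccessful. With a vector $g$ that satisfies (\ref{eq:probe}) for this $s$, set
\[
c_{j+1}:=c_j+\tfrac14g,\qquad P_{j+1}:=\tfrac12P_j+\big[-\tfrac14g,\tfrac14g\big].
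\]

\textbf{Output:} Write the last $P_j$ as $\sum_{i=1}^j[-v_i,v_i]$, and return the affine map $\Phi(t):=c_j+\sum_{i=1}^jt_iv_i$, $t\in\mathbb R^n$.
\end{algorithm}

The bisection does not require success to be monotone in $s$. It keeps one successful and one larger unsuccessful scale, treating $s=2$ as unsuccessful, until the two are adjacent.

The main point of the next lemma is that the bound $M$ does not depend on $h$.

\begin{lemma}\label{lem:explore}
Suppose that $Z\ne\emptyset$. Algorithm \ref{alg:explore} makes $O(n\,\#\mathcal A\,\log\ell)$ evaluations, and its output has the following properties.

(i) $\Phi([-1,1]^n)\subseteq K_h$.

(ii) $\|\Phi(0)\|\le ML$, and $\|\Phi(t)-\Phi(0)\|\le L|t|_\infty$ for all $t$.

(iii) For every $z\in Z$ there is $t$ with $|t|_\infty\le M$ and $\|\Phi(t)-z\|\le\eta_h$.
\end{lemma}

\begin{proof}
Each of the at most $n$ steps tests $O(\log\ell)$ scales, which gives the count.

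Fix $z\in Z$. By (a), $z$ lies in every $K_k$. By (b), $\|c_0-z\|\le2L$. We show by induction that
\begin{equation}
c_j+P_j\subseteq K_{k_j},\qquad P_j\subseteq LB_X,\qquad\|c_j\|\le(3+j/2)L. \label{eq:inv1}
\end{equation}
This holds for $j=0$. If it holds for $j$, the arguments in (\ref{eq:probe}) lie in $DB_X$. Then (a) gives $c_j+g\in K_{k_{j+1}}$, and (b), applied with the point $c_j$, gives
\begin{equation}
\|g\|\le Ls+\eta_{k_*}\le2Ls. \label{eq:gbound}
\end{equation}
Since $c_{j+1}+P_{j+1}=\frac12(c_j+P_j)+\frac12[c_j,c_j+g]$, we obtain (\ref{eq:inv1}) for $j+1$. This proves (i) and (ii).

Put $w_j:=\dist(z,c_j+V_j)$ and $M_j:=(129L/\varepsilon^2)^j$. The affine spaces $c_j+V_j$ increase, so $w_{j+1}\le w_j\le2L$. We prove by induction that, for all $\rho\ge1$ and $v\in V_j$,
\begin{equation}
\|c_j+v-z\|\le\rho w_j\quad\Longrightarrow\quad v\in\rho M_jP_j. \label{eq:inv2}
\end{equation}
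This is trivial for $j=0$. Assume it for some $j<n$. We first show that
\begin{equation}
\text{every scale } s\le\varepsilon w_j/(2M_j)\text{ is successful.} \label{eq:success}
\end{equation}
We may suppose that $w_j>0$. Let $c_j+v^0$ be a point of $c_j+V_j$ nearest to $z$, and write $z=c_j+v^0+w_ju$. Then $\|u\|=\dist(u,V_j)=1$, and $v^0\in M_jP_j$ by (\ref{eq:inv2}). Hence
\[
c_j+\frac{w_j}{M_j+1}\,u=\frac{z+M_j(c_j-v^0/M_j)}{M_j+1}\in K_{k_j},
\]
and so
\begin{equation}
c_j+\sigma u\in K_{k_j}\quad\text{for }0\le\sigma\le s/\varepsilon. \label{eq:segment}
\end{equation}
Choose $a\in\mathcal A$ and $t>0$ with $\|u-ta\|<(1-\varepsilon)/L_1$. Necessarily $\varepsilon<t<2$. With $\sigma:=s/t$, property (b) gives
\[
\|g-\sigma u\|\le L_1\|sa-\sigma u\|+\eta_{k_*}\le(1-\varepsilon)\sigma+\varepsilon s/4
\]
for the corresponding vector $g$. Therefore $\dist(g,V_j)\ge\varepsilon\sigma-\varepsilon s/4\ge\varepsilon s/4$, which proves (\ref{eq:success}).

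Suppose that the algorithm continues, with scale $s$ and vector $g$. If $2s$ is unsuccessful, use (\ref{eq:success}); if $s=1$, use $w_j\le2L$. In both cases
\begin{equation}
w_j\le4LM_js/\varepsilon. \label{eq:wbound}
\end{equation}
Let $v'\in V_{j+1}$ satisfy $\|c_{j+1}+v'-z\|\le\rho w_{j+1}$, and write $c_{j+1}+v'=c_j+v+\tau g$ with $v\in V_j$. Taking distances to $c_j+V_j$, we get $|\tau|\dist(g,V_j)\le2\rho w_j$. By (\ref{eq:probe}) and (\ref{eq:wbound}),
\[
|\tau|\le\frac{8\rho w_j}{\varepsilon s}\le\frac{32\rho LM_j}{\varepsilon^2}.
\]
The first of these bounds and (\ref{eq:gbound}) give $\|c_j+v-z\|\le(17L\rho/\varepsilon)w_j$. So $v\in(17L\rho/\varepsilon)M_jP_j$ by (\ref{eq:inv2}). Consequently
\[
v'=v+(\tau-\tfrac14)g\in\max\{34L\rho M_j/\varepsilon,\ 4|\tau|+1\}\,P_{j+1}\subseteq\rho M_{j+1}P_{j+1},
\]
which completes the induction.

When the algorithm stops, either $j=n$ and $w_j=0$, or the scale $2^{-\ell}$ is unsuccessful. In the second case (\ref{eq:success}) gives $w_j\le\eta_h$. Now (iii) follows from (\ref{eq:inv2}) with $\rho=1$.
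\end{proof}

\subsection{Coupling the two problems}

Put $\alpha:=\varepsilon/(9LD)$ and $\Lambda:=4L$, and define $H$ by (\ref{eq:H}). Let $\kappa\ge1$ be the least integer with $\eta_{\kappa-1}\le\alpha/8$, and put $h:=\kappa+H$. Given the output $\Phi$ of Algorithm \ref{alg:explore} for this $h$, define
\[
p_k(t):=\inf\{\rho\ge1\mid\Phi(t/\rho)\in K_k\}-1,\qquad k\le h.
\]
Thus $p_k+1$ is the larger of $1$ and the gauge of the convex set $\Phi^{-1}(K_k)\supseteq[-1,1]^n$. It follows that $p_k$ is convex, nonnegative, $1$-Lipschitz for $|\cdot|_\infty$, and nondecreasing in $k$. Define $\Psi:\mathbb R^m\to Y$ and $p_k'$ in the same way from the chain for $T$. For $0\le k\le H$, put
\begin{equation}
F_k(t,t'):=p_{\kappa+k}(t)+p'_{\kappa+k}(t')+\|A\Phi(t)-\Psi(t')\|+\frac{k\alpha}{4H}. \label{eq:F}
\end{equation}

\begin{algorithm}\label{alg:main}\mbox{}

\textbf{Initialization:} Compute $\Phi$ and $\Psi$ by Algorithm \ref{alg:explore}.

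\textbf{Iterative step:} Run the method of Lemma \ref{lem:min} for the functions (\ref{eq:F}), answering a query at $(t,t')$ and level $k$ as follows. Start with $\rho_-:=1$ and $\rho_+:=2M$. Let $\rho$ be their midpoint and $x:=\Phi(t/\rho)$. If $\|x-R_{\kappa+k}x\|\le\eta_{\kappa+k}$, set $\rho_+:=\rho$; otherwise set $\rho_-:=\rho$. Repeat until $\rho_+-\rho_-\le\alpha/(8H)$. Use $\rho_+-1$ in place of $p_{\kappa+k}(t)$ in (\ref{eq:F}), and treat $p'_{\kappa+k}(t')$ likewise.

\textbf{Output:} Return $\Phi(t)$, where $(t,t')$ is the point found by the method.
\end{algorithm}

\begin{lemma}\label{lem:main}
Assume Condition \ref{cond:cons}, and let chains for $U$ and $T$ be given. Then Algorithm \ref{alg:main} returns an $\varepsilon$-solution after at most
\begin{equation}
O(\log b)\Big[nI_X\Big(\frac{1-\varepsilon}{L_1}\Big)+mI_Y\Big(\frac{1-\varepsilon}{L_2}\Big)\Big]+b^{O(1)} \label{eq:count}
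\end{equation}
evaluations of maps $R_k$ and $R_k'$, all with $k\le b^{O(1)}$.
\end{lemma}

\begin{proof}
We check the hypotheses of Lemma \ref{lem:min}. The functions $F_k$ are convex and increase with $k$. By Lemma \ref{lem:explore}(ii), they are $4L$-Lipschitz and every tested point has norm at most $D$.

By Lemma \ref{lem:explore}(i), (\ref{eq:test}) and convexity, the bisection maintains
\[
p_{\kappa+k}(t)\le\rho_+-1\quad\text{and}\quad p_{\kappa+k+1}(t)\ge\rho_--1.
\]
Its result therefore lies between $p_{\kappa+k}(t)$ and $p_{\kappa+k+1}(t)+\alpha/(8H)$. So each answer lies in $[F_k(t,t'),F_{k+1}(t,t')]$.

Apply Lemma \ref{lem:explore}(iii) to $x^*$ and to $Ax^*$. This gives a point of $[-M,M]^\nu$ at which $p_h$ and $p_h'$ vanish, by (a). At that point $F_H\le2\eta_h+\alpha/4\le\alpha/2$.

Lemma \ref{lem:min} thus yields $(t,t')\in[-2M,2M]^\nu$ with $F_0(t,t')\le2\alpha$. Then $\Phi(t/(1+3\alpha))\in K_\kappa$, so $x:=\Phi(t)$ is within $6ML\alpha=2D\alpha$ of $K_\kappa$. Likewise $\Psi(t')$ is within $2D\alpha$ of $K'_\kappa$, and hence $Ax$ is within $4D\alpha$ of $K'_\kappa$. By (c), both residuals are at most $8LD\alpha+\alpha\le\varepsilon$.

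Finally, $\log M$ and $\log(1/\alpha)$ are $O(b^2)$. Hence $H$, $h$, $\ell$, $k_*$ and the length of each bisection are at most $b^{O(1)}$. The count follows from Lemmas \ref{lem:min} and \ref{lem:explore}.
\end{proof}

\begin{theorem}\label{th:main}
Let $X$ and $Y$ be any normed spaces of dimensions $n$ and $m$, and assume (\ref{eq:param}). Consider the instances that satisfy Condition \ref{cond:cons} and in which $U$ and $T$ are $L_1$- and $L_2$-stable solvers for closed and convex sets. Algorithm \ref{alg:main} finds an $\varepsilon$-solution of each of them with at most (\ref{eq:count}) calls. Every deterministic algorithm needs at least $I_X(1/L_1)/(2n)-1$ calls in the worst case. If $m\le n+1$, it also needs at least $I_Y(1/L_2)/(2m)-1$ calls.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:solverchain} and \ref{lem:main} with Theorem \ref{th:lower}.
\end{proof}

The iteration of \cite{CGR} works in infinite dimensions and has very cheap steps, neither of which is true of Algorithm \ref{alg:main}. In exchange, Theorem \ref{th:main} requires no inner product, nonexpansiveness or continuity. Unlike the membership oracle methods of \cite{GLS,LSV}, it requires no interior point. Its dependence on $A$ involves no condition number, and the exploration stage does not use $A$ at all.

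\section{Solving the split problem for nonexpansive operators}\label{sec:ne}

In this section $U:X\to X$ and $T:Y\to Y$ are nonexpansive, and $L_1=L_2=1$. A call now returns one step of an iteration, which need not be a solution. Recall that the modulus of convexity is
\[
\delta_X(t):=\inf\{1-\|u+u'\|/2\mid u,u'\in B_X,\ \|u-u'\|\ge t\}.
\]

\begin{condition}\label{cond:uc}
For some $q\ge2$, both $\delta_X(t)$ and $\delta_Y(t)$ are at least $(t/4)^q$ for $0<t\le2$.
\end{condition}

A bound $ct^{q_0}$ with $0<c\le1$ and $q_0\ge2$ implies this with $q=q_0+\log_2(1/c)$. No smoothness is assumed.

For $\lambda>0$, let $J_\lambda x$ be the fixed point of the contraction $y\mapsto(x+\lambda Uy)/(1+\lambda)$. This resolvent is nonexpansive, and
\begin{equation}
\|J_\lambda x-UJ_\lambda x\|=\|x-J_\lambda x\|/\lambda,\qquad\|x-J_\lambda x\|\le\lambda\|x-Ux\|. \label{eq:resolvent}
\end{equation}
The inequality holds because $J_\lambda(x+\lambda(x-Ux))=x$. We approximate $J_\lambda x$ by the centerpoint method of \cite{CLY,HLSW}. Those papers treat $\ell_p$ norms, so we include the argument for a general norm.

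\begin{lemma}\label{lem:contr}
Let $\beta,\gamma\in(0,1]$ and $\Delta\ge1$. Let $G:X\to X$ be $(1-\beta)$-Lipschitz, with fixed point $y^*\in\Delta B_X$. In any norm, $O(n^2\log(2\Delta/(\beta\gamma)))$ evaluations of $G$ suffice to find a point within $\gamma$ of $y^*$.
\end{lemma}

\begin{proof}
Put $\rho:=\beta^2\gamma/8$. Mollifying the norm gives a smooth, convex and Lipschitz function $\varphi$ that differs from it by at most $\rho$. We claim that for every finite nonempty $\Pi\subseteq\Delta B_X$ there is $y$ such that
\begin{equation}
\#\{w\in\Pi\mid\langle\nabla\varphi(y-w),a\rangle\ge0\}\ge\frac{\#\Pi}{n+1}\quad\text{for all }a\in X. \label{eq:center}
\end{equation}
Let $\Gamma(y)$ be the intersection of the sets $\conv\{\nabla\varphi(y-w)\mid w\in\Pi'\}$ over all $\Pi'\subseteq\Pi$ with $\#\Pi'>\frac n{n+1}\#\Pi$. Any $n+1$ such subsets have a common element, so $\Gamma(y)\ne\emptyset$ by Helly's theorem. The map $\Gamma$ is bounded, has convex values and has a closed graph. Kakutani's theorem, applied to
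\[
(y,g)\mapsto\operatorname{argmin}_{3\Delta B_X}\langle g,\cdot\rangle\times\Gamma(y),
\]
gives $y$ and $g\in\Gamma(y)$ such that $y$ minimizes $\langle g,\cdot\rangle$ on $3\Delta B_X$. If $\|y\|=3\Delta$, then
\[
\langle\nabla\varphi(y-w),y\rangle\ge\varphi(y-w)-\varphi(-w)\ge\Delta-2\rho>0
\]
for all $w\in\Pi$. This gives $\langle g,y\rangle>0$, which is impossible. So $y$ is an interior point and $g=0$. The inclusion $0\in\Gamma(y)$ implies (\ref{eq:center}).

Start with a $\rho$-net $\Pi$ of $\Delta B_X$ with at most $(3\Delta/\rho)^n$ points. Evaluate $G$ at a point $y$ that satisfies (\ref{eq:center}). Delete all $w$ with $\langle\nabla\varphi(y-w),Gy-y\rangle\ge0$, and repeat. The net is exhausted within the stated number of steps.

Each deleted point satisfies $\varphi(Gy-w)\ge\varphi(y-w)$. When a point within $\rho$ of $y^*$ is deleted, we therefore have $\|Gy-y^*\|\ge\|y-y^*\|-4\rho$. This gives $\|y-y^*\|\le4\rho/\beta$ and $\|y-Gy\|\le\beta\gamma$. Hence the evaluated point with the smallest $\|y-Gy\|$ is within $\gamma$ of $y^*$.
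\end{proof}

Part (i) of the next lemma is a quantitative form of an estimate of Bruck \cite{Bruck}. In part (ii) we apply a resolvent after each convex combination, which keeps the exponents from compounding. Put
\[
\mathcal F(\gamma):=\{x\in2DB_X\mid\|x-Ux\|\le\gamma\}.
\]

\begin{lemma}\label{lem:bruck}
Assume Condition \ref{cond:uc}. Let $0<\eta\le1/n$ and $\sigma:=(\eta/(40D))^{q+1}$.

(i) Let $S:X\to X$ be nonexpansive. If $\|y_1-y_0\|\le5D$ and $\|Sy_i-y_i\|\le\sigma$ for $i=0,1$, then $\|Sy-y\|\le\eta$ for all $y\in[y_0,y_1]$.

(ii) For $\gamma>0$, every point of $\conv\mathcal F(\gamma)$ is within $n\eta$ of a point $z'$ with $\|z'-Uz'\|\le\gamma\sigma^{-n}$.
\end{lemma}

\begin{proof}
(i) Let $y=(1-t)y_0+ty_1$ and $d:=\|y_1-y_0\|$. If $\min\{t,1-t\}\,d\le\eta/4$, then $\|Sy-y\|\le\eta/2+\sigma\le\eta$. Otherwise consider
\[
u:=\frac{Sy-y_0}{td+\sigma},\qquad u':=\frac{y_1-Sy}{(1-t)d+\sigma},
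\]
which lie in $B_X$. We have $y_1-y_0=(td+\sigma)u+((1-t)d+\sigma)u'$, and both coefficients exceed $\eta/4$. Hence
\[
d\le d+2\sigma-\frac\eta2+\frac\eta4\|u+u'\|\le d+2\sigma-\frac\eta2\Big(\frac{\|u-u'\|}4\Big)^q.
\]
It follows that $\|u-u'\|\le\eta/(10D)$. Since
\[
Sy-y=t(1-t)d\,(u-u')+\sigma\big((1-t)u-tu'\big),
\]
we get $\|Sy-y\|\le\eta/8+\sigma\le\eta$.

(ii) We show, for $0\le j\le n$, that a convex combination $z$ of $j+1$ points of $\mathcal F(\gamma)$ is within $j\eta$ of a point with residual at most $\gamma\sigma^{-j}$. By Carath\'eodory's theorem this suffices. The case $j=0$ is trivial.

For $j\ge1$, the induction hypothesis places $z$ within $(j-1)\eta$ of a point $y\in[y_0,y_1]$. Here $y_0$ and $y_1$ have norms at most $2D+1$ and residuals at most $\gamma':=\gamma\sigma^{1-j}$. By (\ref{eq:resolvent}), part (i) applies to $S:=J_{\sigma/\gamma'}$. So $Sy$ is within $j\eta$ of $z$, and its residual is at most $\eta\gamma'/\sigma\le\gamma\sigma^{-j}$.
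\end{proof}

\begin{theorem}\label{th:ne}
Assume (\ref{eq:param}) with $L=1$, and Condition \ref{cond:uc}. A deterministic algorithm finds an $\varepsilon$-solution for all nonexpansive $U$ and $T$ that satisfy Condition \ref{cond:cons}, using at most
\[
(qb)^{O(1)}\big[I_X(1-\varepsilon)+I_Y(1-\varepsilon)\big]
\]
evaluations of $U$ and $T$. Every deterministic algorithm needs at least $I_X(1)/(2n)-1$ evaluations in the worst case. If $m\le n+1$, it also needs at least $I_Y(1)/(2m)-1$.
\end{theorem}

\begin{proof}
The lower bounds are contained in Theorem \ref{th:lower}. For the upper bound we construct a chain for $U$; the construction for $T$ is the same.

Let $\sigma_k$ be the number $\sigma$ of Lemma \ref{lem:bruck} for $\eta=\eta_k/(16n)$. Define
\[
\gamma_0:=1,\qquad\lambda_k:=\frac{6D}{\gamma_k},\qquad\gamma_{k+1}:=\frac{\sigma_k^n\eta_k}{8\lambda_k},\qquad K_k:=\conv\mathcal F(\gamma_k)+\eta_kB_X.
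\]
Note that $\gamma_{k+1}\le\min\{\gamma_k,\eta_k\}/8$, so the sets $K_k$ decrease. If $\|x\|\le D$, then $\|J_{\lambda_k}x\|\le D+2$, because $J_{\lambda_k}$ fixes $x^*$. Let $R_kx$ be a point within $\gamma_{k+1}$ of $J_{\lambda_k}x$, computed by Lemma \ref{lem:contr}.

By (\ref{eq:resolvent}), the residual of $R_kx$ is at most $3D/\lambda_k+2\gamma_{k+1}\le\gamma_k$. So $R_kx\in\mathcal F(\gamma_k)$. Since also $Z\subseteq\mathcal F(\gamma_k)$, property (a) holds.

Let $z\in K_{k+1}$. By Lemma \ref{lem:bruck}(ii), there is $z'$ with
\[
\|z-z'\|\le\frac{\eta_k}{16}+\eta_{k+1}=\frac{3\eta_k}{16},\qquad\|z'-Uz'\|\le\frac{\eta_k}{8\lambda_k}.
\]
The maps $I-U$ and $I-J_{\lambda_k}$ are $2$-Lipschitz. Together with (\ref{eq:resolvent}), this gives $\|z-Uz\|\le\eta_k/2$ and $\|z-J_{\lambda_k}z\|\le\eta_k/2$. The first inequality implies (c). The second gives
\[
\|R_kx-z\|\le\gamma_{k+1}+\|x-z\|+\eta_k/2,
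\]
which implies (b).

Finally, $\log(\gamma_k/\gamma_{k+1})=O(nq(k+b^2))$. By Lemma \ref{lem:contr}, an evaluation of $R_k$ with $k\le b^{O(1)}$ therefore costs $(qb)^{O(1)}$ evaluations of $U$. The theorem follows from Lemma \ref{lem:main}.
\end{proof}

Lemma \ref{lem:contr} and (\ref{eq:resolvent}) show that, as in \cite{CLY,HLSW}, the unsplit problem needs only polynomially many evaluations, whatever the norm. The illumination number in Theorem \ref{th:ne} is thus entirely due to the coupling.

\begin{remark}
The convexity assumptions in Theorems \ref{th:main} and \ref{th:ne} cannot simply be dropped. Suppose that $\|v+sw\|=1$ for $|s|\le1$, with $w\ne0$, and let $f$ be a functional with $\|f\|=f(v)=1$. Then $f(w)=0$. For every $1$-Lipschitz function $\chi$, the map $Ux:=f(x)v+\chi(f(x))w$ is a nonexpansive retraction onto a curve.

Take $Y=\mathbb R$, a functional $A$ of norm $1$ with $Av=0<Aw$, and $Ty:=\max\{y,3\varepsilon\}$. Let $\chi$ be a tent function of height $3\varepsilon/Aw$, supported somewhere in $[0,1/2]$. Condition \ref{cond:cons} holds for small $\varepsilon$, and every $\varepsilon$-solution has $\chi(f(x))>0$. A call with $\chi(f(x))=0$ gives the same answer as for $\chi\equiv0$. Considering tents with disjoint supports, we see that at least $c/\varepsilon$ calls are needed for small $\varepsilon$, where $c>0$ depends on the norm.
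\end{remark}

\section{Applications}\label{sec:app}

\subsection{Split feasibility and variational inequalities in Euclidean space}

Call $U:X\to C$ an \textit{$L_1$-approximate projection} if $\|x-Ux\|\le L_1\dist(x,C)$ for all $x$. In Euclidean spaces we can treat such maps as well, and we need no restriction on $m$.

\begin{theorem}\label{th:euclid}
Let $X$ and $Y$ be Euclidean, assume (\ref{eq:param}) and Condition \ref{cond:cons}, and put
\[
\Theta:=L_1^{\,n-1}+L_2^{\,\min\{n,m-1\}}.
\]
For $L_1$- and $L_2$-stable solvers of closed and convex sets, a deterministic algorithm finds an $\varepsilon$-solution with $b^{O(1)}\Theta$ calls. Every randomized algorithm needs at least $\Theta/(4\nu)-1$ calls in the worst case. Both statements also hold for $L_1$- and $L_2$-approximate projections onto closed and convex sets.
\end{theorem}

\begin{proof}
For $r\le1$, a direction in $\mathbb R^d$ $r$-illuminates an open cap of angular radius $\arcsin r$. Its normalized measure $\omega_d(r)$ satisfies
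\begin{equation}
r^{d-1}/(2d)\le\omega_d(r)\le r^{d-1}/2. \label{eq:cap}
\end{equation}
Indeed, its area is the integral of $(1-|y|^2)^{-1/2}$ over $\{y\in\mathbb R^{d-1}\mid|y|<r\}$. Scaling $y$ gives the upper bound. The lower bound holds because the area of the sphere is at most $2d$ times the volume of the unit ball of $\mathbb R^{d-1}$.

For the lower bound, apply Lemma \ref{lem:lower}(ii) with the uniform measure, once for $E=X$ and once for a subspace $E\subseteq Y$ of dimension $\min\{n+1,m\}$. A direction can illuminate a point of $S_E$ only if its orthogonal projection onto $E$ does. So (\ref{eq:cap}) gives $N+1\ge L_*^{d-1}/(2d)$ in both cases, and hence $N+1\ge\Theta/(4\nu)$.

For the upper bound, averaging over rotations shows that, under any probability measure on the sphere, some direction $r$-illuminates mass at least $\omega_d(r)$. Lemma \ref{lem:ill}(i), with $r=(1-2\varepsilon)/L_*$ and $\delta=\varepsilon/L_*$, then gives
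\[
I_{\mathbb R^d}\big((1-\varepsilon)/L_*\big)=O\big(b^3L_*^{d-1}\big)\quad\text{for }d\le\nu,\ L_*\in\{L_1,L_2\}.
\]
Lemma \ref{lem:main} uses Lemma \ref{lem:explore}(iii) only for $z=x^*$ and $z=Ax^*$. In the proof of Lemma \ref{lem:explore}, the set $\mathcal A$ serves only to illuminate $u$, which is now the normalized orthogonal projection of $z-c_j$ onto $V_j^\perp$. At step $j$ we may therefore take for $\mathcal A$ an illuminating set of any known subspace $E_j\subseteq V_j^\perp$ that contains $u$. In $X$, take $E_j=V_j^\perp$. In $Y$, take the projection of $A(X)+\mathbb Rc_j$ onto $V_j^\perp$, which has dimension at most $\min\{n+1,m\}$. This proves the upper bound.

An $L_1$-approximate projection is $(L_1+1)$-stable. Run the same algorithm, with the same directions but with $L+1$ in place of $L$ in all constants. Only (\ref{eq:success}) needs a new proof. With $a$ and $t$ as there, we have $|a-tu|=|u-ta|<(1-\varepsilon)/L_1$. By (\ref{eq:segment}), $c_j+stu$ is within $\eta_{k_j}$ of $C$. Hence
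\[
|g-sa|\le L_1\dist(c_j+sa,C)\le(1-\varepsilon)s+\varepsilon s/4.
\]
As $a\perp V_j$, this gives $\dist(g,V_j)\ge\varepsilon s/4$. The argument in $Y$ is identical.

For the lower bound in this case, redefine $U_zx$ to be the metric projection of $x$ onto $[0,z]$ if $x$ $(1/L_*)$-illuminates $z$, and $0$ otherwise. In the latter case $\dist(x,[0,z])\ge|x|/L_*$. So $U_z$ is an $L_*$-approximate projection that satisfies (\ref{eq:dark}). The other map in each instance of Lemma \ref{lem:lower} is a metric projection, and the proof of that lemma applies unchanged.
\end{proof}

For $m=n$, the complexity is thus polynomial in $n$ and $\log(1/\varepsilon)$ if and only if $L=1+O(n^{-1}\log n)$.

The hard instances are themselves SVIPs. Let $f:=I-U_z$ on Euclidean $\mathbb R^n$, with $U_z$ as in (\ref{eq:needle}) and $L_*=L$. Then $f$ is $(1+L)$-Lipschitz, and
\[
\langle f(x)-f(y),x-y\rangle\ge-(L-1)|x-y|^2.
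\]
The variational inequality for $f$ on $\mathbb R^n$ has the convex solution set $[0,z]$, and the single step $x\mapsto x-f(x)$ solves it exactly. Yet coupling it with the variational inequality for the zero operator on a half-line requires $L^{n-1}/(2n)-1$ evaluations of $f$. So any fixed defect in the monotonicity assumed in \cite{CGR} can make the SVIP exponentially hard.

\subsection{Solvers with $L=1$ in other norms}

Here $L_1=L_2=1$ and $Y=\mathbb R$. The upper bounds below hold for $1$-stable solvers by Theorem \ref{th:main}. Where Condition \ref{cond:uc} is satisfied, they also hold for nonexpansive operators, with the factor given in Theorem \ref{th:ne}. The lower bounds hold for randomized algorithms, by Lemma \ref{lem:lower}(ii).

\medskip
\textit{Smooth norms.} Suppose that, for some $\tau>0$, all unit vectors $u,a$ satisfy $\|u+\tau a\|+\|u-\tau a\|\le2+\tau/(2n)$. A norming functional of $u$ is at least $1/n$ on one of the vectors $a=\pm e_i$ of an Auerbach basis. For this $a$ we get $\|u-\tau a\|\le1-\tau/(2n)$. So $I_X(1-\varepsilon)\le2n$ for $\varepsilon<\tau/(2n)$, and the cost is polynomial in $n$ and $\log(1/(\varepsilon\tau))$ when $\tau\le1$. This covers the $\ell_p$ and Schatten $p$-norms for fixed $1<p<\infty$.

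\medskip
\textit{Unconditional norms.} In $\ell_1^n$, deleting the largest coordinate of a unit vector leaves norm at most $1-1/n$. So $I_X(1-\varepsilon)\le2n$, and the cost is polynomial. More generally, suppose that the norm is invariant under sign changes of the coordinates. Some single sign change moves a given unit vector by at least $2/n$. Passing to the midpoint shows that $I_X(1-\varepsilon)\le2n$ for $\varepsilon<\delta_X(2/n)$. Under Condition \ref{cond:uc} the cost is therefore $(qb)^{O(1)}$, with no smoothness assumption.

\medskip
\textit{The maximum norm.} A direction $1$-illuminates at most one vertex of the cube, while the $2^n$ sign vectors $(1-\varepsilon)$-illuminate its whole boundary. So the cost lies between $2^n/(4n)-1$ and $2^nb^{O(1)}$.

\medskip
\textit{The trace norm.} Let $X$ be the space of real $k\times k$ matrices with the trace norm, so that $n=k^2$. Using $\frac14$-nets of the Euclidean sphere, choose at most $81^k$ directions such that each unit matrix of rank one is within $\frac12$ of one of them. A unit matrix has largest singular value $s\ge1/k$. Subtracting $s$ times a suitable direction leaves norm at most $1-s/2$. Hence $I_X(1-\varepsilon)\le81^k$.

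Conversely, let $|v|=1$ and $P:=I-vv^t$, and suppose that a unit matrix $a$ $1$-illuminates $vv^t$. Since $\|vv^t-sa\|\ge1-s\,v^tav+s\|PaP\|$ for $s>0$, we have $\|PaP\|<v^tav$. Therefore
\[
1\le\|PaP\|+|av|+|a^tv|<2|av|+|a^tv|.
\]
The functions $|av|$ and $|a^tv|$ are $1$-Lipschitz in $v$ and have mean at most $k^{-1/2}$ on the sphere. By concentration of measure, the displayed inequality holds with probability $O(e^{-ck})$ for uniformly distributed $v$, where $c>0$ is absolute. So the cost is $e^{\Theta(\sqrt n)}$, up to a factor $b^{O(1)}$.

\medskip
\textit{A uniformly convex norm with exponential cost.} This example modifies the spiky ball of Nasz\'odi \cite{Naszodi}. For large $n$, a random choice gives at least $e^{cn}$ Euclidean unit vectors $v_j$ with $|\langle v_i,v_j\rangle|\le1/50$ for $i\ne j$. Let $\|\cdot\|_0$ have as its unit ball the convex hull of the points $\pm v_j$ and the Euclidean ball of radius $\frac12$. Put
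\[
\|x\|^2:=\|x\|_0^2+|x|^2.
\]
Since $\|x\|^2\le5|x|^2$, the parallelogram law gives $\delta_X(t)\ge t^2/40$. So Condition \ref{cond:uc} holds with $q=4$.

If $w\perp v_j$ and $|w|\le\frac12$, then $v_j+w$ is a norming functional of $v_j$ for $\|\cdot\|_0$. Hence
\[
\|v_j-a\|^2\ge\|v_j\|^2-2\langle2v_j+w,a\rangle\quad\text{for all }a.
\]
It follows that $a$ can $1$-illuminate $v_j/\|v_j\|$ only if $\langle v_j,a\rangle>|a|/\sqrt{17}>|a|/5$. If this holds for $s$ indices, summing the corresponding $v_j$ gives $s^2/25\le s+s^2/50$, so $s\le50$. The split problem for nonexpansive operators thus needs at least $e^{cn}/(200n)-1$ evaluations in this space.

\subsection{Testing uniqueness of a solution}

For one closely related problem the illumination number gives the complexity exactly.

\begin{theorem}
Let $U$ be an $L$-stable solver for a closed and convex set $C\subseteq X$ that contains $0$. Suppose that either $C=\{0\}$ or $C$ contains a unit vector. The least worst-case number of calls with which a deterministic algorithm can decide between these cases is $I_X(1/L)$.
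\end{theorem}

\begin{proof}
By (\ref{eq:dark}), fewer calls cannot distinguish the zero map from some $U_z$. Conversely, choose $\delta>0$ and $I_X(1/L)$ unit vectors $a$ that $((1-\delta)/L)$-illuminate $S_X$. Call $U$ at the points $\delta a$. If $C=\{0\}$, every answer is $0$. If $z\in C\cap S_X$, choose $a$ and $t$ with $\|z-ta\|<(1-\delta)/L$. Then $t>\delta$, so $(\delta/t)z\in C$ and $\|U(\delta a)-(\delta/t)z\|<\delta/t$. Hence $U(\delta a)\ne0$.
\end{proof}

For centrally symmetric bodies, the Hadwiger--Boltyanski illumination problem \cite{BK} asks whether $I_X(1)\le2^n$. It is therefore the same as asking whether $2^n$ calls to a $1$-stable solver suffice for this test in every $n$-dimensional normed space.

\end{document}
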